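\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand\vec{\bm}
\newcommand{\mat}[1]{{\bm{#1}}}
\newcommand{\Df}{\mat{\mathcal{D}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{The Sheaf Neural Tangent Kernel from a Single Forward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural tangent kernel of a sheaf convolutional network records how diffusion and activation interact at infinite width.
\citet{gebhart} proposed a closed form for this kernel.
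That formula is false as printed, already on a graph with one edge, so we prove the corrected statement, for all sheaves, signals and depths.
The corrected recursion is known, and our contribution is a simpler proof of it.
A network and its derivative along a random direction in weight space together form another forward network, and the tangent kernel is one block of its covariance.
The usual forward covariance recursion therefore yields the tangent kernel after one multiplication of $2\times2$ block matrices.
The proof is self-contained, has no backward pass, and allows ReLU, singular covariances, and widths growing at unrelated rates.
\end{abstract}

\section{Introduction}

Graph convolutional networks \citep{kipf} alternate diffusion along a graph with a pointwise nonlinearity.
Sheaf convolutional networks \citep{hansengebhart} take the diffusion from a cellular sheaf, which lets each edge prescribe a linear relation between its endpoints.
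Very wide networks of either kind can be studied through the neural tangent kernel of \citet{jacot}, which \citet{du} adapted to graphs.

The main result of \citet[Proposition~3.2]{gebhart} expresses the sheaf kernel through entrywise powers of a diffusion matrix.
It extends a formula for graphs due to \citet{sab21}, which \citet{cobanoglu} later pointed out to be incorrect.
The sheaf formula fails as well, as we check in Section~\ref{sec:ntk}, and so it cannot be proved as stated.
The correct kernel obeys the recursion of \citet{du}, which appears for a general diffusion matrix in \citet{cobanoglu} and \citet{sab23}.

The proofs of this recursion known to us have two stages.
The first finds the limiting covariance of the forward pass.
The second is a further limit argument for the gradients.
It either sends the widths to infinity one at a time \citep{jacot,cobanoglu}, or controls the dependence that arises when backpropagation reuses the forward weights \citep{arora,yang20,mosig}.

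In this paper we remove the second limit argument.
Differentiating along an independent Gaussian direction produces a forward network with stalks of twice the dimension, and the first stage applies to that network unchanged.
The closest earlier idea is that of \citet{he}.
Starting from the established theory of the tangent kernel, they use such a derivative to build Bayesian ensembles, and show that it is asymptotically Gaussian and independent of the output.
We use the construction to prove the kernel limit itself, which to our knowledge is new.
Gaussian probes of this kind belong to randomized trace estimation \citep[cf.][]{hutchinson}, and \citet{kim} treat derivatives with respect to the inputs as additional network variables.

\subsection{Notation}
Bold letters are vectors and matrices, $\odot$ is the entrywise product, and $\diag$ forms a block diagonal matrix.
Norms and inner products are Euclidean, or Frobenius for matrices.
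A function is \emph{tame} if it is Borel measurable and its norm is bounded by a polynomial.
For a positive semidefinite matrix $\mat{C}$, we write $\gamma_{\mat{C}}(\varphi)$ for the mean of $\varphi$ under $\Nc(\vec{0},\mat{C})$.
Limits are taken as the smallest hidden width $\min(d_1,\dots,d_L)$ tends to infinity, unless stated otherwise.

\section{Sheaf Neural Networks}

Only a little sheaf theory is needed to specify the network.

\subsection{Cellular Sheaves}
A cellular sheaf $\Fc$ on a graph $G=(V,E)$ consists of vector spaces $\Fc(v)$ and $\Fc(e)$, called stalks, and a linear map $\Fc_{v\trianglelefteq e}:\Fc(v)\to\Fc(e)$ whenever $v$ is an endpoint of $e$.
Its coboundary measures disagreement along an oriented edge $e=u\to v$ by $(\mat{\delta}\vec{x})_e=\Fc_{v\trianglelefteq e}\vec{x}_v-\Fc_{u\trianglelefteq e}\vec{x}_u$.
The sheaf Laplacian is $\mat{L}_\Fc=\mat{\delta}^\top\mat{\delta}$, and its null space is the space of global sections \citep{hansenghrist}.
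We take $\Fc(v)=\R^k$ and put $m=k|V|$.
A signal with $d_0$ channels is then a matrix $\mat{X}\in\R^{m\times d_0}$.

\subsection{Diffusion and Sheaf Convolutional Networks}
A typical diffusion operator is $\Df=\mat{I}-\tilde{\mat{L}}_\Fc$, where $\tilde{\mat{L}}_\Fc$ is the Laplacian normalized by its block diagonal.
Following \citet{gebhart}, we absorb the fixed stalkwise weight $\mat{I}\otimes\mat{B}$ into $\Df$.
From now on $\Df$ may be any real $m\times m$ matrix.

\begin{definition}\label{def:net}
Let $\mat{W}_l\in\R^{d_{l-1}\times d_l}$, for $1\le l\le L+1$, have independent standard normal entries, with $d_{L+1}=1$.
The \emph{sheaf convolutional network} with $L$ hidden layers has output $\vec{f}=\mat{Z}_{L+1}\in\R^m$, where
\begin{equation}\label{eq:net}
\mat{Z}_1=\Df\mat{X}\mat{W}_1,\qquad
\mat{Z}_{l+1}=d_l^{-1/2}\,\Df\,\sigma(\mat{Z}_l)\,\mat{W}_{l+1}.
\end{equation}
The activation $\sigma$ acts entrywise, is locally Lipschitz, and has a tame derivative $\dot\sigma$.
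\end{definition}

Derivatives in the weights are computed by the chain rule with $\dot\sigma$, and any convention may be used at a kink such as that of ReLU.
The definition spells out three things that \citet{gebhart} leaves implicit.
The factor $d_l^{-1/2}$ turns sums over channels into averages, the output layer accounts for the $(L+1)$st term of the kernel, and the growth condition makes the Gaussian expectations finite.
Further readouts are treated in Section~\ref{sec:readout}.

\section{Neural Tangent Kernels}\label{sec:ntk}

Let $\mat{J}$ be the Jacobian of $\vec{f}$ with respect to all the weights $\mat{W}$.
The inner products of the gradients of the output coordinates form the matrix $\mat{\theta}=\mat{J}\mat{J}^\top$.
As in \citet{gebhart}, the neural tangent kernel is its expectation at infinite width,
\[
\mat{\Theta}=\lim\E\,\mat{\theta}.
\]
It suffices to treat one input.
Two sheaves $\Fc,\Fc'$ form a single sheaf on the disjoint union of their graphs, with operator $\diag(\Df,\Df')$ and with $\mat{X}$ stacked above $\mat{X}'$.
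The kernel $\mat{\Theta}(\Fc,\Fc')$ is the upper right block of the kernel of this union.

\subsection{The Entrywise Formula}\label{sec:counter}
Put $\mat{\Sigma}_1=\Df\mat{X}\mat{X}^\top\Df^\top$ and, with $\vec{z}\sim\Nc(\vec{0},\mat{\Sigma}_l)$,
\[
\mat{H}_l=\E\big[\sigma(\vec{z})\sigma(\vec{z})^\top\big],\qquad
\dot{\mat{H}}_l=\E\big[\dot\sigma(\vec{z})\dot\sigma(\vec{z})^\top\big],\qquad
\mat{\Sigma}_{l+1}=\Df\mat{H}_l\Df^\top.
\]
For $\Fc=\Fc'$, Proposition~3.2 of \citet{gebhart} asserts that $\mat{\Theta}$ equals
\begin{equation}\label{eq:printed}
\sum_{l=1}^{L+1}\mat{\Sigma}_l\odot(\Df\Df^\top)^{\odot(L+1-l)}\odot\bigodot_{i=l}^{L+1-l}\dot{\mat{H}}_i .
\end{equation}
To test this, take the constant sheaf on one edge, for which $\Df=\mat{I}-\tilde{\mat{L}}_\Fc=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
Let $L=1$, let $\sigma$ be the identity, and let $\mat{X}=\vec{x}\in\R^2$.
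Then $\vec{f}=d_1^{-1/2}\vec{x}\,\mat{W}_1\mat{W}_2$, so $\E\,\mat{\theta}=2\vec{x}\vec{x}^\top$ at every width.
Expression~\eqref{eq:printed} instead gives
\[
\diag(x_2^2,x_1^2)+\vec{x}\vec{x}^\top .
\]
For $\vec{x}=(1,0)^\top$ this assigns a positive squared gradient to $f_2$, which vanishes identically.
For $\vec{x}=(1,-1)^\top$ it does the same to $f_1+f_2$.
Hence neither rescaling the layers nor summing over the nodes repairs the formula.

The error enters in Appendix~B of that paper, where a matrix of the form $\Df^\top\mat{M}\Df'$ is replaced by $(\Df\Df'^\top)\odot\mat{M}$.
Separately, the product over $i$ should end at $L$, which makes no difference in our example.

\subsection{A Forward Derivation of the Kernel}
Let $\mat{R}$ be an independent copy of $\mat{W}$, and let $\mat{U}_l$ be the derivative of $\mat{Z}_l$ in the direction $\mat{R}$.
Then $\mat{U}_{L+1}$ is $\mat{J}$ applied to a standard normal vector independent of $\mat{W}$, so at every width
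\begin{equation}\label{eq:probe}
\mat{\theta}=\E\big[\mat{U}_{L+1}\mat{U}_{L+1}^\top\,\big|\,\mat{W}\big].
\end{equation}
Differentiating \eqref{eq:net} gives
\begin{equation}\label{eq:tangent}
\mat{U}_1=\Df\mat{X}\mat{R}_1,\qquad
\mat{U}_{l+1}=d_l^{-1/2}\,\Df\Big(\big(\dot\sigma(\mat{Z}_l)\odot\mat{U}_l\big)\mat{W}_{l+1}+\sigma(\mat{Z}_l)\mat{R}_{l+1}\Big).
\end{equation}
Each layer of the pair $(\mat{Z}_l,\mat{U}_l)$ thus multiplies a function of the previous layer by fresh Gaussian weights.
This is all that the forward covariance recursion requires, and we state it in that generality.

\begin{proposition}\label{prop:forward}
Let $\Phi:\R^p\to\R^{p\times q}$ be tame and let $\mat{K}_1$ be positive semidefinite.
Let the vectors $\vec{y}_{1,j}\sim\Nc(\vec{0},\mat{K}_1)$ and $\vec{\xi}_{l,i,j}\sim\Nc(\vec{0},\mat{I}_q)$ all be independent, and for $1\le l\le L$ set
\begin{equation}\label{eq:forward}
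\vec{y}_{l+1,j}=d_l^{-1/2}\sum_{i=1}^{d_l}\Phi(\vec{y}_{l,i})\,\vec{\xi}_{l+1,i,j},
\qquad
\mat{K}_{l+1}=\gamma_{\mat{K}_l}(\Phi\Phi^\top).
\end{equation}
Then $\E\,\varphi(\vec{y}_{l,1})\to\gamma_{\mat{K}_l}(\varphi)$ for every tame $\varphi$ and every $l\le L+1$.
\end{proposition}

The proof is in Appendix~\ref{app:forward}.
It follows the familiar method of conditioning on the previous layer \citep[see][]{novak}, and handles singular covariances by the rank stability idea of \citet{yang19}.
Applied to $\mat{Z}_l$, with $\Phi(\vec{z})=\Df\sigma(\vec{z})$, the proposition gives the recursion for $\mat{\Sigma}_l$, which is Proposition~3.1 of \citet{gebhart}.
Applied to $(\mat{Z}_l,\mat{U}_l)$, it gives the corrected main result.

\begin{proposition}\label{prop:ntk}
For every network as in Definition~\ref{def:net}, the neural tangent kernel $\mat{\Theta}$ exists and equals $\mat{\Theta}_{L+1}$, where
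\begin{equation}\label{eq:ntk}
\mat{\Theta}_1=\mat{\Sigma}_1,\qquad
\mat{\Theta}_{l+1}=\mat{\Sigma}_{l+1}+\Df\big(\dot{\mat{H}}_l\odot\mat{\Theta}_l\big)\Df^\top .
\end{equation}
Moreover, the finite-width kernel concentrates: $\E\|\mat{\theta}-\mat{\Theta}\|^2\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:ntk}.
For two sheaves, the upper right block of \eqref{eq:ntk} is the same recursion with $\Df'^\top$ in place of $\Df^\top$.

The purpose of \eqref{eq:printed} was to separate diffusion from activation.
That separation does hold along each pair of walks.
Expanding the matrix products in \eqref{eq:ntk} gives
\begin{equation}\label{eq:walks}
\mat{\Theta}_{a,b}=\sum_{l=1}^{L+1}\ \sum_{\substack{a_l,\dots,a_L\\ b_l,\dots,b_L}}
\underbrace{(\mat{\Sigma}_l)_{a_l,b_l}\prod_{i=l}^{L}\Df_{a_{i+1},a_i}\Df_{b_{i+1},b_i}}_{\text{diffusion}}
\ \cdot\ \underbrace{\prod_{i=l}^{L}(\dot{\mat{H}}_i)_{a_i,b_i}}_{\text{activation}},
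\end{equation}
where $a_{L+1}=a$, $b_{L+1}=b$, and the term $l=L+1$ is $(\mat{\Sigma}_{L+1})_{a,b}$.
When $\sigma$ is the identity, every entry of $\dot{\mat{H}}_l$ is $1$, so $\mat{\Theta}_l=l\,\mat{\Sigma}_l$ and
\begin{equation}\label{eq:linear}
\mat{\Theta}(\Fc,\Fc')=(L+1)\,\Df^{L+1}\mat{X}\mat{X}'^\top(\Df'^\top)^{L+1}.
\end{equation}
This agrees with the direct computation in Section~\ref{sec:counter}.

\section{Discussion}

We close by comparing the argument with its predecessors and recording two consequences.

\subsection{Relationship to Earlier Proofs}
Each of the earlier proofs contains a version of Proposition~\ref{prop:forward}, so the comparison concerns what must be added to it.

The shortest one we know is that of \citet{jacot}, carried over to graphs by \citet{cobanoglu}.
It adds a second induction, on the tangent kernels between all pairs of channels.
Each step involves a sum over $d_l^2$ such pairs, whose off-diagonal terms are removed by sending the earlier widths to infinity first.
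Another law of large numbers then handles the diagonal.
The result is an iterated limit.

Proofs through backpropagation let the widths grow together, but must justify treating $\mat{W}_l^\top$ as independent of $\mat{W}_l$.
This is done by conditioning the weight matrices on the forward pass, in \citet{arora} for ReLU and in \citet{yang20} for general architectures.
\citet{mosig} obtains rates along this route under smoothness and nondegeneracy assumptions.

Here the only additions are the exact identities \eqref{eq:probe} and \eqref{eq:tangent} and one block matrix product.
Transposed weights and kernels between channels never appear.
The conclusion holds however the widths diverge, and in particular when they do so one at a time.
We make no claim about rates, almost sure convergence, or the evolution of the kernel in training.

\subsection{Oversmoothing}
By \eqref{eq:linear}, every layer of a linear network contributes the same fully diffused term.
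The less diffused terms suggested by \eqref{eq:printed} are absent.
If $\Df=\mat{I}-\alpha\mat{L}_\Fc$ with $0<\alpha\lambda_{\max}(\mat{L}_\Fc)<2$, the powers of $\Df$ converge to the orthogonal projection $\mat{P}$ onto the global sections.
Hence $\mat{\Theta}/(L+1)\to\mat{P}\mat{X}\mat{X}^\top\mat{P}$ as $L\to\infty$.
The conclusion of \citet{gebhart} that deep linear kernels see only the harmonic part of a signal therefore survives the correction.

\subsection{Influence of the Readout}\label{sec:readout}
Let $\rho$ be a readout with tame Jacobian $\dot\rho$.
The derivative of $\rho(\vec{f})$ in the direction $\mat{R}$ is $\dot\rho(\vec{f})\mat{U}_{L+1}$, a tame function of $(\mat{Z}_{L+1},\mat{U}_{L+1})$.
By Proposition~\ref{prop:forward} and \eqref{eq:blocks} below, the tangent kernel of $\rho(\vec{f})$ is therefore
\[
\E\big[\dot\rho(\vec{z})\,\mat{\Theta}\,\dot\rho(\vec{z})^\top\big],\qquad \vec{z}\sim\Nc(\vec{0},\mat{\Sigma}_{L+1}).
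\]
This covers summation over the nodes, a nodewise sigmoid, and a final application of $\sigma$.

\appendix

\section{Proof of Proposition~\ref{prop:forward}}\label{app:forward}

We may take $\varphi$ to be real-valued.
Given the layers before $l$, the vectors $\vec{y}_{l,j}$ are independent with common law $\Nc(\vec{0},\mat{C}_l)$, where
\[
\mat{C}_1=\mat{K}_1,\qquad
\mat{C}_{l+1}=\frac1{d_l}\sum_{i=1}^{d_l}\Phi(\vec{y}_{l,i})\Phi(\vec{y}_{l,i})^\top .
\]
For each integer $r\ge1$, the Gaussian moment bound and Jensen's inequality give
\[
\E\|\vec{y}_{l+1,1}\|^{2r}\le c_r\,\E(\tr\mat{C}_{l+1})^r\le c_r\,\E\|\Phi(\vec{y}_{l,1})\|^{2r},
\]
with $c_r$ depending only on $r$.
By induction on $l$, the quantity $\E\,\varphi(\vec{y}_{l,1})^2$ is therefore bounded uniformly in the widths for each tame $\varphi$.

Covariance matrices $\mat{C}$ with a common null space define Gaussian laws with positive densities on its orthogonal complement.
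These laws have the same null sets, and by dominated convergence $\gamma_{\mat{C}}(\varphi)$ is continuous as $\mat{C}$ ranges over such matrices.
We show by induction that
\begin{equation}\label{eq:induction}
\mat{C}_l\to\mat{K}_l\ \text{ in probability},\qquad \Pr(\ker\mat{C}_l=\ker\mat{K}_l)\to1 .
\end{equation}
By the continuity just noted, \eqref{eq:induction} implies that $\gamma_{\mat{C}_l}(\varphi)\to\gamma_{\mat{K}_l}(\varphi)$ in probability.
This proves the proposition: $\gamma_{\mat{C}_l}(\varphi)$ is a conditional expectation of $\varphi(\vec{y}_{l,1})$, so it is bounded in $L^2$, and its mean $\E\,\varphi(\vec{y}_{l,1})$ converges to the same limit.

For $l=1$, \eqref{eq:induction} is trivial. Suppose it holds for some $l\le L$.
Conditional independence gives
\[
\E\Big(\frac1{d_l}\sum_{i=1}^{d_l}\varphi(\vec{y}_{l,i})-\gamma_{\mat{C}_l}(\varphi)\Big)^2\le\frac{\E\,\varphi(\vec{y}_{l,1})^2}{d_l}\to0 .
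\]
Taking for $\varphi$ the entries of $\Phi\Phi^\top$, we obtain $\mat{C}_{l+1}\to\mat{K}_{l+1}$ in probability.

Now let $\vec{v}$ run over a basis of $\ker\mat{K}_{l+1}$.
Since $\gamma_{\mat{K}_l}(\|\Phi^\top\vec{v}\|^2)=\vec{v}^\top\mat{K}_{l+1}\vec{v}=0$, the function $\Phi^\top\vec{v}$ vanishes almost everywhere for $\Nc(\vec{0},\mat{K}_l)$.
On the event $\ker\mat{C}_l=\ker\mat{K}_l$ it also vanishes almost everywhere for $\Nc(\vec{0},\mat{C}_l)$, so $\ker\mat{K}_{l+1}\subseteq\ker\mat{C}_{l+1}$ almost surely on that event.
Every matrix close enough to $\mat{K}_{l+1}$ has rank at least that of $\mat{K}_{l+1}$.
The inclusion is therefore an equality with probability tending to $1$. \qed

\section{Proof of Proposition~\ref{prop:ntk}}\label{app:ntk}

Stack the $j$th columns of $\mat{Z}_l$ and $\mat{U}_l$ to form $\vec{y}_{l,j}\in\R^{2m}$, and let $\vec{\xi}_{l,i,j}=\big((\mat{W}_l)_{i,j},(\mat{R}_l)_{i,j}\big)^\top$.
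Then \eqref{eq:net} and \eqref{eq:tangent} are exactly \eqref{eq:forward}, with $\mat{K}_1=\diag(\mat{\Sigma}_1,\mat{\Sigma}_1)$ and the tame map
\[
\Phi(\vec{z},\vec{u})=\begin{pmatrix}\vec{s}&\vec{0}\\ \vec{t}&\vec{s}\end{pmatrix},
\qquad \vec{s}=\Df\sigma(\vec{z}),\qquad \vec{t}=\Df\big(\dot\sigma(\vec{z})\odot\vec{u}\big).
\]
We claim that
\begin{equation}\label{eq:blocks}
\mat{K}_l=\diag(\mat{\Sigma}_l,\mat{\Theta}_l).
\end{equation}
This holds for $l=1$.
If it holds for $l$, then $\vec{z}$ and $\vec{u}$ are independent under $\Nc(\vec{0},\mat{K}_l)$.
As $\vec{t}$ is linear in the centered vector $\vec{u}$, it follows that
\[
\mat{K}_{l+1}
=\E\begin{pmatrix}\vec{s}\vec{s}^\top&\vec{s}\vec{t}^\top\\ \vec{t}\vec{s}^\top&\vec{s}\vec{s}^\top+\vec{t}\vec{t}^\top\end{pmatrix}
=\begin{pmatrix}\mat{\Sigma}_{l+1}&\mat{0}\\ \mat{0}&\mat{\Sigma}_{l+1}+\Df(\dot{\mat{H}}_l\odot\mat{\Theta}_l)\Df^\top\end{pmatrix},
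\]
which is \eqref{eq:blocks} for $l+1$.
By \eqref{eq:probe} and Proposition~\ref{prop:forward},
\[
\E\,\mat{\theta}=\E\big[\mat{U}_{L+1}\mat{U}_{L+1}^\top\big]\to\mat{\Theta}_{L+1}.
\]
This proves the formula for the kernel.

For the concentration statement, add a second independent direction $\tilde{\mat{R}}$, with derivatives $\tilde{\mat{U}}_l$.
The triple $(\mat{Z}_l,\mat{U}_l,\tilde{\mat{U}}_l)$ satisfies \eqref{eq:forward} with
\[
\Phi(\vec{z},\vec{u},\tilde{\vec{u}})=\begin{pmatrix}\vec{s}&\vec{0}&\vec{0}\\ \vec{t}&\vec{s}&\vec{0}\\ \tilde{\vec{t}}&\vec{0}&\vec{s}\end{pmatrix},
\qquad \tilde{\vec{t}}=\Df\big(\dot\sigma(\vec{z})\odot\tilde{\vec{u}}\big).
\]
The only new kind of block in $\Phi\Phi^\top$ is $\vec{t}\tilde{\vec{t}}^\top$, whose mean is zero when $\vec{z},\vec{u},\tilde{\vec{u}}$ are independent and centered.
The same induction thus gives $\mat{K}_l=\diag(\mat{\Sigma}_l,\mat{\Theta}_l,\mat{\Theta}_l)$.
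The two derivatives are independent given $\mat{W}$, so \eqref{eq:probe} yields
\[
\E\|\mat{\theta}-\mat{\Theta}\|^2
=\E\big\langle\mat{U}_{L+1}\mat{U}_{L+1}^\top-\mat{\Theta},\ \tilde{\mat{U}}_{L+1}\tilde{\mat{U}}_{L+1}^\top-\mat{\Theta}\big\rangle .
\]
By Proposition~\ref{prop:forward}, the right side tends to its value for two independent $\Nc(\vec{0},\mat{\Theta})$ vectors, which is $0$. \qed

\end{document}
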